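# A SHORT PROOF OF THE LOCAL CONVERGENCE THEOREM FOR THE LIFTED NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Albersmeyer and Diehl on the local convergence speed of lifted and nonlifted Newton methods, for a chain of scalar $C^2$ functions with nonzero derivatives at the solution. One backward recursion yields the error of a lifted step exactly. The estimates for both methods are read off from it, without a change of variables and without matrix expansions. The theorem as printed needs three corrections: absolute values, a shifted index, and, for its cubic remainder, slightly more smoothness than $C^2$. We justify each by a counterexample and prove the corrected theorem in the stronger form of signed expansions. Finally, we show that lifting is locally faster if the curvature constants have a common sign, at least two of them are nonzero, and the intermediate variables are initialized by a function evaluation.

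**Key words.** Newton-type methods, lifting, multiple shooting, local convergence

**AMS subject classifications.** 65H05, 65H10, 90C55

## 1. Introduction

When a function is evaluated in several stages, Newton's method can be applied either to the function itself or to a larger, "lifted" system in which the results of the stages are additional unknowns. Multiple shooting is the classical instance [6, 7]. Albersmeyer and Diehl [1] developed lifting into a general technique and explained its local behavior for a chain of scalar functions. By their Theorem 2, the nonlifted method contracts with the sum of the curvature constants of all stages, whereas each lifted variable is affected, to second order, only by the stages that follow it. Baumgärtner, Messerer, and Diehl [2] later showed that single and multiple shooting have the same linear rate when generalized Gauss–Newton Hessians are used, and they refer to [1] for the quadratic case. Lampel and Sager [5] use local contraction coefficients to construct liftings.

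The proof in [1, section 4] first normalizes all variables and functions by affine transformations. For the nonlifted method it then expands the composite function and its derivative. For the lifted method it expands the augmented residual, its Jacobian, and the inverse of the Jacobian, and multiplies out.

In this paper we show that these steps can be omitted. We solve the lifted Newton equations exactly, by a scalar recursion, and apply Taylor's formula to one stage at a time afterward. The nonlifted method needs no analysis of its own, because its step is a special lifted step. The printed theorem is not literally true, so we prove it with the three corrections listed in section 3.3. Our version contains everything that the derivation in [1] establishes, and it also covers arbitrary $C^2$ stages, with a second order "little-o" remainder in place of the cubic one.

The ingredients are classical. Subtracting Taylor's formula from the Newton equation is the textbook proof of quadratic convergence [7], and [1] starts from a matrix form of the same identity. The node-by-node version is familiar from multiple shooting for initial value problems, where the error recursion runs forward; see [3] and the survey [4]. It is also observed in [1] that the two methods take the same first step when the lifted one is initialized by a function evaluation. Our contribution is to combine these facts into a shorter proof. We compare with [1] because it contains the only proof of the theorem that we have seen; we know [5] only from its abstract. The other theorem of [1], on the equivalence with full-space SQP iterations, is independent of this one and is not treated here.

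Section 2 fixes the setting, and section 3 contains the complete proof. In section 4 we apply the result to compare the two methods, and section 5 concludes. An appendix shows that our smoothness condition for the cubic remainder of the lifted expansion cannot be weakened.

## 2. The lifted Newton method for a chain of functions

Let $f_1,\dots,f_{m+1}\in C^2(\mathbb R,\mathbb R)$, let $F=f_{m+1}\circ\dots\circ f_1$, and let $F(u^*)=0$. We put $x_0^*=u^*$ and $x_j^*=f_j(x_{j-1}^*)$, so that $x_{m+1}^*=0$, and assume throughout that

$$f_j'(x_{j-1}^*)\neq0,\qquad 1\le j\le m+1 .$$

The scaling factors and curvature constants of [1] are $a_0=1$ and

$$a_j=f_j'(x_{j-1}^*)\,a_{j-1},\qquad b_j=\frac{f_j''(x_{j-1}^*)}{2f_j'(x_{j-1}^*)}\,a_{j-1}=\frac{f_j''(x_{j-1}^*)}{2a_j}\,a_{j-1}^2 . \tag{2.1}$$

Since $f_j\in C^2$, we have

$$f_j'(x_{j-1}^*+t)=f_j'(x_{j-1}^*)+f_j''(x_{j-1}^*)\,t+o(t). \tag{2.2}$$

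We say that *condition* (L) holds if, for every $j$, the remainder in (2.2) is $O(t^2)$. This is the case if the $f_j''$ are locally Lipschitz, and in particular if the $f_j$ are $C^3$.

The nonlifted Newton step is $u^+=u-F(u)/F'(u)$. The lifted method is Newton's method for the system

$$f_j(x_{j-1})-x_j=0\quad(1\le j\le m),\qquad f_{m+1}(x_m)=0$$

in the unknowns $x=(x_0,\dots,x_m)$, where $x_0$ stands for $u$. With the slopes $s_j=f_j'(x_{j-1})$ and the convention $x_{m+1}^+=0$, the next iterate $x^+$ is defined by

$$x_j^+=f_j(x_{j-1})+s_j\,(x_{j-1}^+-x_{j-1}),\qquad 1\le j\le m+1. \tag{2.3}$$

Near $x^*$ no slope vanishes, so these equations determine $x_m^+,x_{m-1}^+,\dots,x_0^+$ uniquely, in this order. We write

$$e_i=x_i-x_i^*,\qquad e_i^+=x_i^+-x_i^*,\qquad E_i=\max_{i\le l\le m}|e_l| .$$

## 3. Local convergence analysis

### 3.1. The lifted step

The solution satisfies (2.3) up to a Taylor remainder $r_j$, defined by

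$$x_j^*=f_j(x_{j-1})+s_j\,(x_{j-1}^*-x_{j-1})+r_j .$$

Subtracting this from (2.3) gives $e_{j-1}^+=(e_j^++r_j)/s_j$. Since $e_{m+1}^+=0$, we obtain the exact formula

$$e_i^+=\sum_{j=i+1}^{m+1}\frac{r_j}{s_{i+1}\cdots s_j},\qquad 0\le i\le m. \tag{3.1}$$

The denominator equals $a_j/a_i+O(E_i)$. By (2.2), the numerator is

$$r_j=\int_0^{e_{j-1}}\bigl[f_j'(x_{j-1}^*+e_{j-1})-f_j'(x_{j-1}^*+t)\bigr]\,dt=\tfrac12f_j''(x_{j-1}^*)\,e_{j-1}^2+o(e_{j-1}^2).$$

Dividing (3.1) by $a_i$ and using the last expression in (2.1), we arrive at

$$\frac{e_i^+}{a_i}=\sum_{j=i+1}^{m+1}b_j\Bigl(\frac{e_{j-1}}{a_{j-1}}\Bigr)^2+o(E_i^2),\qquad 0\le i\le m. \tag{3.2}$$

Under (L) the remainder in the expansion of $r_j$ is $O(|e_{j-1}|^3)$, and so the one in (3.2) is $O(E_i^3)$.

### 3.2. The nonlifted step

Given $u$ near $u^*$, choose $x_0=u$ and $x_j=f_j(x_{j-1})$ for $1\le j\le m+1$, so that $x_{m+1}=F(u)$. Then (2.3) reads $x_j^+-x_j=s_j(x_{j-1}^+-x_{j-1})$, and hence

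$$-F(u)=s_1\cdots s_{m+1}\,(x_0^+-u)=F'(u)\,(x_0^+-u).$$

Thus $x_0^+$ is the nonlifted iterate $u^+$. By the chain rule, $e_j/a_j=e_0+O(e_0^2)$ for this choice of $x$. Therefore (3.2) with $i=0$ becomes

$$u^+-u^*=\Bigl(\sum_{j=1}^{m+1}b_j\Bigr)(u-u^*)^2+o(|u-u^*|^2), \tag{3.3}$$

with remainder $O(|u-u^*|^3)$ under (L).

By (3.2) and (3.3), each method at least halves the maximum norm of its error in a small neighborhood of the solution, so the iterates stay there and converge. We have proved the following theorem.

**Theorem 1 (corrected form of [1, Theorem 2]).** *Let $f_1,\dots,f_{m+1}\in C^2(\mathbb R,\mathbb R)$, let $u^*$ be a zero of $F=f_{m+1}\circ\dots\circ f_1$, and let $f_j'(x_{j-1}^*)\ne0$ for all $j$. From all starting points sufficiently close to $u^*$ and $x^*$, respectively, the nonlifted and the lifted Newton methods are well defined and converge at least quadratically, and their steps satisfy* (3.3) *and* (3.2).

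*If* (L) *holds, the remainders in* (3.3) *and* (3.2) *are $O(|u-u^*|^3)$ and $O(E_i^3)$. In particular, the nonlifted iterates then satisfy*

$$|u^{[k+1]}-u^*|\le\Bigl|\sum_{j=1}^{m+1}b_j\Bigr|\,|u^{[k]}-u^*|^2+O(|u^{[k]}-u^*|^3), \tag{3.4}$$

*and the lifted iterates, with $x_0^{[k]}$ as the $u$-component, satisfy for $0\le i\le m$*

$$\Bigl|\frac{x_i^{[k+1]}-x_i^*}{a_i}\Bigr|\le\sum_{j=i+1}^{m+1}|b_j|\,\Bigl|\frac{x_{j-1}^{[k]}-x_{j-1}^*}{a_{j-1}}\Bigr|^2+O(\|x^{[k]}-x^*\|^3). \tag{3.5}$$

The staggered convergence is already visible in (3.1): the new error $e_i^+$ does not depend on $x_0,\dots,x_{i-1}$ at all. For this reason the remainder in (3.2) involves only $E_i$, whereas that in [1] involves the whole error.

### 3.3. Relation to the printed statement

We read $x^*$ in [1, Theorem 2] as the appropriate component of the solution, and we let the sum in its estimate for $u$ start at $j=2$. The printed estimates then differ from (3.4) and (3.5) in three respects, and each makes them false.

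To see this, take $m=1$, $f_1(u)=u$, and $f_2=\varphi$ with $\varphi(0)=0$, so that $a_1=1$ and $b_1=0$. Started at $u=x_1=t$, both methods return $N(t)=t-\varphi(t)/\varphi'(t)$ in every component.

- *Signs.* The printed estimates have no absolute values around the curvature constants. For $\varphi(t)=t-t^2$ we have $b_2=-1$, and they would bound $|N(t)|$ by $-t^2+O(|t|^3)$, which is negative for small $t\neq0$.
- *Index.* The printed lifted estimates divide by $a_j$ instead of $a_{j-1}$. For $\varphi(t)=2t+2t^2$ we have $a_2=2$ and $b_2=1$, and they would bound $N(t)=t^2/(1+2t)$ by $t^2/4+O(|t|^3)$.
- *Smoothness.* The cubic remainder is asserted for all $C^2$ functions. For the $C^2$ function $\varphi(t)=t+|t|^{5/2}$ we have $b_2=0$, but $N(t)\sim\frac32|t|^{5/2}$ is not $O(|t|^3)$.

The first two are slips in the statement only: the iteration formulas of [1, sections 4.1 and 4.2], transformed back to the original variables, agree with (3.3) and (3.2). As for the third, the expansion of the Jacobian in [1, section 4.2] is exactly condition (L). Theorem 1 therefore assumes nothing that the original proof does not use.

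## 4. Comparison of the two methods

In [1, section 4.3] it is argued, informally and by an example, that lifting is faster when the $b_j$ have a common sign. This is not part of the theorem, and upper bounds such as (3.4) and (3.5) cannot prove it. The signed expansions do.

### 4.1. Curvature constants of equal sign

Suppose that the $b_j$ are all nonnegative or all nonpositive, and that at least two are nonzero. Put

$$B=\sum_{j=1}^{m+1}b_j,\qquad p_j=\frac{b_j}{B},\qquad P_j=\sum_{l=j}^{m+1}p_l,\qquad\theta=\sum_{j=1}^{m+1}p_jP_j^2 .$$

The $p_j$ are nonnegative and sum to one, and $P_j<1$ at the last index with $p_j>0$. Hence $\theta<1$.

Start both methods at $u^{[0]}\ne u^*$, and initialize the intermediate variables by $x_j^{[0]}=f_j(x_{j-1}^{[0]})$. Write $z_i^{[k]}=B(x_i^{[k]}-x_i^*)/a_i$ for the scaled lifted errors and $w^{[k]}=B(u^{[k]}-u^*)$ for the scaled nonlifted ones. In the maximum norm, (3.2) and (3.3) give

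$$z_i^{[k+1]}=\sum_{j=i+1}^{m+1}p_j\bigl(z_{j-1}^{[k]}\bigr)^2+o(\|z^{[k]}\|^2),\qquad w^{[k+1]}=(1+o(1))\bigl(w^{[k]}\bigr)^2. \tag{4.1}$$

With $\epsilon=w^{[0]}$ we have $z_i^{[0]}=\epsilon+O(\epsilon^2)$. Hence $z_{j-1}^{[1]}=P_j\epsilon^2+o(\epsilon^2)$, and after the second step

$$\|z^{[2]}\|=\theta\epsilon^4+o(\epsilon^4),\qquad w^{[2]}=\epsilon^4+o(\epsilon^4). \tag{4.2}$$

Given $q\in(\theta,1)$, choose $\lambda>1$ with $\lambda^2\theta<q$. If $|\epsilon|$ is small enough, all iterates stay so close to the solution that (4.1) implies, for every $k$,

$$\|z^{[k+1]}\|\le\lambda\|z^{[k]}\|^2,\qquad|w^{[k+1]}|\ge\lambda^{-1}|w^{[k]}|^2>0 .$$

The ratios $\rho_k=\lambda^2\|z^{[k]}\|/|w^{[k]}|$ therefore satisfy $\rho_{k+1}\le\rho_k^2$. By (4.2), $\rho_2\le q$ for small $|\epsilon|$. Since $|z_0^{[k]}|\le\rho_k|w^{[k]}|$, this proves the following.

**Corollary 2.** *Under the assumptions of Theorem 1, with or without* (L), *let the $b_j$ be all nonnegative or all nonpositive, with at least two nonzero, and let $q\in(\theta,1)$. If both methods start at the same point $u^{[0]}\neq u^*$ sufficiently close to $u^*$, and the intermediate variables are initialized by a function evaluation, then the lifted iterates $x^{[k]}$ and the nonlifted iterates $u^{[k]}$ satisfy*

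$$|x_0^{[k]}-u^*|\le q^{\,2^{k-2}}\,|u^{[k]}-u^*|,\qquad k\ge2 .$$

### 4.2. A tutorial example

In [1, section 5.2], the function $F(u)=u^{16}-2$ is split into four squarings followed by $f_5(t)=t-2$. Here $r_j=e_{j-1}^2$ and $s_j=2x_{j-1}$ for $j\le4$, while $r_5=0$. The recursion behind (3.1) is therefore

$$e_4^+=0,\qquad e_{j-1}^+=\frac{e_j^++e_{j-1}^2}{2x_{j-1}},\qquad j=4,3,2,1,$$

with no remainder. At $u^*=2^{1/16}$ we have $b_j=2^{j-2}/u^*$ for $j\le4$ and $b_5=0$. This gives $(p_1,\dots,p_5)=(1,2,4,8,0)/15$ and $\theta=341/675\approx0.505$. For starting values close to $u^*$, lifting thus roughly halves the error of the second iterate, and the guaranteed gain is squared in each further iteration.

## 5. Conclusion

For a chain of scalar $C^2$ functions with nonzero derivatives at the solution, we have derived the corrected theorem of Albersmeyer and Diehl from the single identity (3.1). Its index range explains the staggered convergence, and its terms give the curvature constants. Evaluated at a point obtained by a function evaluation, it gives the nonlifted rate. The resulting signed expansions also prove that lifting is locally faster under the sign and initialization conditions of Corollary 2.

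## Appendix. Necessity of condition (L)

This appendix is not needed for Theorem 1. We show that, in the setting of section 2, the expansions (3.2) hold with remainder $O(E_i^3)$ for all $i$ only if (L) holds.

Fix $j$ and abbreviate $c=f_j'(x_{j-1}^*)$ and $d=f_j''(x_{j-1}^*)$. Take $e_{j-1}=t$ and let all other errors vanish. Then (3.1) gives $e_{j-1}^+=r_j/s_j$, while (3.2) with cubic remainder gives $e_{j-1}^+=dt^2/(2c)+O(|t|^3)$. Since $s_j=c+O(t)$, it follows that

$$r_j=\tfrac12dt^2+O(|t|^3).$$

Now let $g(t)=f_j(x_{j-1}^*+t)-x_j^*-ct-\frac12dt^2$, so that $g(t)=o(t^2)$. By the definition of $r_j$,

$$t\,g'(t)-g(t)=r_j-\tfrac12dt^2=O(|t|^3).$$

Thus $(g(t)/t)'=O(|t|)$ for $t\ne0$. Since $g(t)/t\to0$ as $t\to0$, integration gives $g(t)/t=O(t^2)$. Consequently,

$$g'(t)=\frac{t\,g'(t)-g(t)}{t}+\frac{g(t)}{t}=O(t^2).$$

As $g'(t)$ is the remainder in (2.2), this is condition (L).
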